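\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathfrak{F}}

\begin{document}

\title{\bf The exact exponent in Dzhaparidze--van Zanten type inequalities for self-normalized martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known Dzhaparidze--van Zanten type inequalities for self-normalized martingales have Bennett's exponent, whatever the number of steps. We replace it, under the same hypotheses and with the same normalizer, by a strictly larger exponent which depends on the number of steps. The new exponent is the exact worst-case large deviation rate at every truncation level, and it is determined by laws with three atoms. In an explicit range it equals Hoeffding's exponent, although the differences may be unbounded. At truncation level zero it gives a bound of Student type. As an application, we obtain the exact worst-case rate for a martingale divided by the square root of its normalizer, with no restriction on the size of the normalizer.
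\end{abstract}

\section{Introduction}
Bennett's inequality \cite{Ben62}, a refinement of Bernstein's, controls the upper tail of a sum of independent variables through its variance and a bound on the summands. Its exponent is built from
\[
f(x,y)=\frac{(1+xy)\ln(1+xy)-xy}{y^2}\geq\frac{x^2}{2(1+xy/3)},\qquad f(x,0)=\frac{x^2}{2}.
\]
Let $S_k=\xi_1+\dots+\xi_k$ be a square integrable martingale with conditional variance $\langle S\rangle_k$. When $\xi_i\leq y$, Freedman's inequality \cite{F75} says that for $s,z>0$,
\begin{equation}\label{freedman}
\PP\big(S_k\geq s,\ \langle S\rangle_k\leq z\text{ for some }k\leq n\big)\leq\exp\{-f(s/z,y)z\}.
\end{equation}
Dzhaparidze and van Zanten \cite{DV01} removed the boundedness assumption by adding the squares of the large differences to $\langle S\rangle_k$. Fan, Grama and Liu \cite{FGL17} showed that it suffices to replace $\langle S\rangle_k$ in (\ref{freedman}) by
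\begin{equation}\label{B}
B_k(y)=\sum_{i=1}^k\xi_i^21_{\{\xi_i>y\}}+\sum_{i=1}^k\EE[\xi_i^21_{\{\xi_i\leq y\}}|\FF_{i-1}].
\end{equation}
The case $y=0$ goes back to Delyon \cite{De09}.

Inequalities for the ratio of a martingale to its variation were developed by de la Pe\~na \cite{D99}, Bercu and A.~Touati \cite{BT08}, and Fan and Wang \cite{FW19}. For the normalizer (\ref{B}), put $W_n=\{S_n\geq xB_n(y)\}$. The main theorem of Zhang \cite[Theorem 2.1]{Z20} gives, for $x,z>0$, $y\geq0$ and $p>1$,
\begin{align}
\PP(W_n)&\leq\big(\EE\big[\exp\{-(p-1)f(x,y)B_n(y)\}1_{W_n}\big]\big)^{1/p},\label{z1}\\
\PP\big(W_n,\ B_n(y)\geq z\big)&\leq\exp\Big\{-\frac{x^2z}{2(1+xy/3)}\Big\}.\label{z2}
\end{align}
(The condition in (\ref{z2}) is misprinted there as $B_n(y)\leq z$; compare \cite[Corollary 2.1]{Z20}.) The line-crossing inequalities of Howard, Ramdas, McAuliffe and Sekhon \cite{HRMS20} make (\ref{z2}) uniform in time, with right-hand side $\exp\{-f(x,y)z\}$. Other normalizers are studied in \cite{BT19}.

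These exponents take no account of $n$, while in many applications $B_n(y)$ is of order $n$. For differences bounded from above, Hoeffding \cite{H63} found a better exponent in that regime. Fan, Grama and Liu \cite{FGL12} proved it for the event in (\ref{freedman}), and Bentkus \cite{Bk04} improved its prefactor under fixed bounds on the conditional variances. For unbounded differences, \cite[Corollary 2.3]{FGL12} adds the term $\PP(\max_i\xi_i>y)$, which need not be exponentially small. Bounds depending on $n$, under separate constraints on a realized and a predictable term, appear in \cite{FGL15}. To our knowledge, the correct exponent for the normalizer (\ref{B}) has not been determined.

This paper determines it, in both forms (\ref{z1}) and (\ref{z2}), for all $x$ and $y$. Two explicit consequences are
\begin{align*}
\PP\big(S_n\geq xB_n(y),\ B_n(y)\geq z\big)&\leq\exp\Big\{-f(x,y)z-\frac{\lambda^3z^2}{6ny+12\sqrt{nz}}\Big\},\\
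\PP\big(S_n\geq xB_n(0),\ B_n(0)\geq z\big)&\leq\Big(1-\frac{x^2z}{n}\Big)_+^{n/2},
\end{align*}
where $\lambda=y^{-1}\ln(1+xy)$. When $z$ is proportional to $n$, each improves on $\exp\{-f(x,y)z\}$ by a factor exponentially small in $n$. Our optimality statements concern the exponent; we do not determine the best polynomial prefactor.

Section 2 contains the inequalities and their optimality, Section 3 two applications, and Section 4 the proofs.

\section{Main Result}
Throughout, $(\xi_i,\FF_i)_{i=1,\dots,n}$ are square integrable martingale differences and $S_0=0$. Fix $y\geq0$, write $B_k=B_k(y)$, and put
\[
g(u)=u^21_{\{u>y\}},\qquad h(u)=u^21_{\{u\leq y\}}.
\]
For a probability measure $\mu$ on $\mathbb{R}$ we write $\mu[\varphi]=\int\varphi\,d\mu$, so that $\mu[u]$ is its mean. Relative entropy is denoted by $D(\nu\|\mu)$. A pair $(\mu,\nu)$ of probability measures with finite first moments is \emph{admissible} for $(s,v)$ if
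\begin{equation}\label{adm}
\mu[u]\leq0,\qquad \nu[u]\geq s,\qquad \nu[g]+\mu[h]\leq v.
\end{equation}
One should think of $\mu$ as the law of a difference and of $\nu$ as the empirical law of the observed differences. The realized part of $B_n$ is then computed under $\nu$, and the predictable part under $\mu$. With $\inf\emptyset=\infty$, define
\begin{equation}\label{I}
I_y(s,v)=\inf\{D(\nu\|\mu):(\mu,\nu)\text{ is admissible for }(s,v)\},
\end{equation}
and, for $x>0$,
\[
J(v)=J_{x,y}(v)=I_y(xv,v),\qquad L(t)=\sup_{v\geq0}\big(tv-J(v)\big).
\]
Finally, let
\[
A_n(x,z)=\{S_k\geq xB_k\text{ and }B_k\geq z\text{ for some }k\leq n\}.
\]

\begin{theorem}\label{main}
For every stopping time $\tau\leq n$ and every event $A$ with $\PP(A)>0$,
\begin{equation}\label{master}
\PP(A)\leq\exp\Big\{-nI_y\Big(\frac{\EE[S_\tau|A]}{n},\frac{\EE[B_\tau|A]}{n}\Big)\Big\}.
\end{equation}
Consequently, for all $x,z,s>0$, $t\geq0$ and $p>1$,
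\begin{gather}
\PP(W_n)\leq\big(\EE\big[\exp\{-(p-1)(tB_n-nL(t))\}1_{W_n}\big]\big)^{1/p},\label{holder}\\
\PP(A_n(x,z))\leq\exp\{-nJ(z/n)\},\label{ratio}\\
\PP\big(S_k\geq s,\ B_k\leq z\text{ for some }k\leq n\big)\leq\exp\{-nI_y(s/n,z/n)\}.\label{level}
\end{gather}
\end{theorem}

The next theorem evaluates the exponent. Let $\lambda=y^{-1}\ln(1+xy)$, with $\lambda=x$ if $y=0$, and let
\[
v_*=\frac1{x^2}\quad\text{if }xy\leq\frac12,\qquad v_*=\frac{4y^2}{4xy-1}\quad\text{if }xy>\frac12.
\]

\begin{theorem}\label{eval}
Let $x,s,v>0$ and $y\geq0$.
\begin{enumerate}[(i)]
\item The infimum in (\ref{I}) may be restricted to pairs with $\mu[u]=0$ which are carried by a set $\{-b,y,a\}$, where $b>0$ and $a>y$. Moreover, $J(v)<\infty$ for $v<v_*$ and $J(v)=\infty$ for $v>v_*$.
\item For $0\leq d\leq1/6$ we have $L(f(x,y)+d\lambda^2)\leq\frac32\lambda yd^2+12d^3$. Also,
\begin{equation}\label{gain}
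J(v)\geq f(x,y)v+\frac{\lambda^3v^2}{6y+12\sqrt v}.
\end{equation}
\item If $y>0$ and $xv/y\leq1-(1+xy)^{-1/2}$, then
\begin{equation}\label{hoeff}
J(v)=\frac{v(1+xy)\ln(1+xy)+y(y-xv)\ln(1-xv/y)}{v+y^2}.
\end{equation}
\item $\exp\{-2I_0(s,v)\}\leq(1-s^2/v)_+$.
\end{enumerate}
\end{theorem}

The right-hand side of (\ref{hoeff}) is Hoeffding's exponent. Thus, in the range of (iii), inequality (\ref{level}) extends the bound of \cite[Theorem 2.1]{FGL12} to martingales with unbounded differences, with $B_k$ in place of $\langle S\rangle_k$ and no additional term. Inserting (ii) in Theorem \ref{main} gives an explicit improvement for all values of the parameters.

\begin{corollary}\label{c1}
For all $x,z>0$, $y\geq0$, $p>1$ and $0\leq d\leq1/6$, with $\delta=\frac32\lambda yd^2+12d^3$,
\begin{gather*}
\PP(W_n)\leq\big(\EE\big[\exp\big\{-(p-1)\big((f(x,y)+d\lambda^2)B_n-n\delta\big)\big\}1_{W_n}\big]\big)^{1/p},\\
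\PP(A_n(x,z))\leq\exp\Big\{-f(x,y)z-\frac{\lambda^3z^2}{6ny+12\sqrt{nz}}\Big\}.
\end{gather*}
\end{corollary}

The case $d=0$ of the first inequality is (\ref{z1}), and the second is strictly stronger than (\ref{z2}) for every $n$. For $y=0$, part (iv) sharpens \cite[Corollary 2.1]{Z20} and Delyon's inequality as follows.

\begin{corollary}\label{c2}
Let $y=0$. For all $x,z,s>0$,
\begin{gather}
\PP(A_n(x,z))\leq\Big(1-\frac{x^2z}{n}\Big)_+^{n/2},\label{student}\\
\PP\big(S_k\geq s,\ B_k(0)\leq z\text{ for some }k\leq n\big)\leq\Big(1-\frac{s^2}{nz}\Big)_+^{n/2}.\nonumber
\end{gather}
\end{corollary}

We now show that the exponents in (\ref{holder}) and (\ref{ratio}) cannot be increased. The suprema below run over all square integrable martingale difference sequences of length $n$.

\begin{theorem}\label{opt}
Let $x>0$, $y\geq0$ and $0<v<v_*$.
\begin{enumerate}[(i)]
\item We have
\[
\lim_{n\to\infty}\frac1n\ln\sup\PP(S_n\geq xB_n,\ B_n\geq nv)=-J(v).
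\]
The limit is the same if the supremum is restricted to i.i.d.\ variables taking at most three values.
\item For every $a>0$,
\[
\lim_{n\to\infty}\frac1n\ln\sup\big\{\PP(W_n):\EE[e^{-aB_n}]\leq e^{-n(J(v)+av)}\big\}=-J(v).
\]
The upper bound is supplied, for each $n$, by (\ref{holder}) with $t$ a subgradient of $J$ at $v$ and $p=1+a/t$.
\end{enumerate}
\end{theorem}

\begin{remark}
The explicit bounds are also sharp in limiting cases.

(a) For $y>0$ and $v\to0$, formula (\ref{hoeff}) gives
\[
J(v)=f(x,y)v+y^{-2}\big(x^2/2-f(x,y)\big)v^2+O(v^3).
\]
The coefficient of $v^2$ is asymptotic to $\lambda^3/(6y)$ as $x\to0$, so the constant $6$ in (\ref{gain}) cannot be lowered.

(b) Let $y=0$ and let the $\xi_i$ be independent, equal to $1-q$ with probability $q$ and to $-q$ otherwise. Let $x$ and $z$ be the values of $S_n/B_n$ and $B_n$ when all the $\xi_i$ are positive. This outcome has probability $q^n$, and the right-hand side of (\ref{student}) is $q^n(1-q+q^2)^{-n/2}$. For each fixed $n$, the ratio of the two sides of (\ref{student}) therefore tends to $1$ as $q\to0$.
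\end{remark}

\section{Application}
\subsection{Self-normalized sums without localization}
Corollary 2.2 of \cite{Z20} bounds the tail of $S_n/\sqrt{B_n(0)}$ on the event $b\leq\sqrt{B_n(0)}\leq bM$, with a prefactor which diverges as $M\to\infty$. Chen, Qian, Rakhlin and Zhivotovskiy \cite{CQRZ26} showed that for dyadic martingales such a restriction can be traded for a factor $n$: they proved $\EE\exp\{S_n^2/(4\sum_i\xi_i^2)\}\leq\sqrt e\,n$. For the normalizer $B_n(0)$, we obtain an unrestricted bound for all square integrable martingales, with the exact exponent.

\begin{theorem}\label{free}
Let $y=0$. For $2\leq x\leq\sqrt n$,
\begin{align*}
\PP\big(S_k\geq x\sqrt{B_k}>0\text{ for some }k\leq n\big)
&\leq5x^2n\ln n\,\exp\Big\{-nI_0\Big(\sqrt{\tfrac{x^2-3}{n}},1\Big)\Big\}\\
&\leq5x^2n\ln n\,\Big(1-\frac{x^2-3}{n}\Big)^{n/2}.
\end{align*}
Moreover, for $0<r<1$,
\begin{equation}\label{ld}
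\lim_{n\to\infty}\frac1n\ln\sup\PP\big(S_n\geq r\sqrt{nB_n}>0\big)=-I_0(r,1).
\end{equation}
\end{theorem}

\subsection{Linear Regressions}
Consider the model $X_k=\theta\phi_{k-1}+\varepsilon_k$, where $\phi_{k-1}$ is $\FF_{k-1}$-measurable, $(\varepsilon_k,\FF_k)$ are martingale differences, and $\xi_k=\phi_{k-1}\varepsilon_k$ is square integrable. Put $\Phi_n=\sum_{k=1}^n\phi_{k-1}^2$. On $\{\Phi_n>0\}$ the least-squares estimator satisfies $\hat\theta_n-\theta=S_n/\Phi_n$.

\begin{theorem}\label{reg}
For all $x,z,K>0$ and $y\geq0$,
\[
\PP\big(\hat\theta_n-\theta\geq x,\ \Phi_n\geq z,\ B_n(y)\leq K\Phi_n\big)\leq\exp\{-nJ_{x/K,y}(Kz/n)\}.
\]
For $y=0$ the right-hand side is at most $(1-x^2z/(Kn))_+^{n/2}$.
\end{theorem}

Neither the design nor the noise has to be bounded. If $|\phi_k|\leq1$, $|\varepsilon_k|\leq y$ and $\EE[\varepsilon_k^2|\FF_{k-1}]\leq\sigma^2$, the condition on $B_n(y)$ holds automatically with $K=\sigma^2$.

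\section{Proof of Theorems}
We use the Donsker--Varadhan formula (see \cite[Section 6.2]{DZ98}). It states that
\begin{equation}\label{DV}
D(\nu\|\mu)\geq\nu[\varphi]-\ln\mu[e^\varphi]
\end{equation}
for every $\nu$-integrable $\varphi$, and that $D(\nu\|\mu)$ is the supremum of the right-hand side over bounded measurable $\varphi$.

The constraints (\ref{adm}) are linear in $(\mu,\nu)$ and $D$ is jointly convex, so $I_y$ is convex. It is nondecreasing in $s$ and nonincreasing in $v$. The function $J$ is convex and nonnegative with $J(0)=0$, hence nondecreasing.

\subsection{Proof of Theorem \ref{main}}
The idea of conditioning on the event and averaging the marginals is due to Csisz\'ar \cite{Cs84}, in the i.i.d.\ setting. Here the reference law has to be averaged under the conditioned measure as well.

Since $g(0)=h(0)=0$, replacing $\xi_i$ by $\xi_i1_{\{i\leq\tau\}}$ reduces (\ref{master}) to the case $\tau=n$. Let $\mu_i$ be a regular conditional law of $\xi_i$ given $\FF_{i-1}$ under $\PP$. Define probability measures $\mu,\nu$ by
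\[
\mu[\varphi]=\frac1n\sum_{i=1}^n\EE\big[\mu_i[\varphi]\,\big|\,A\big],\qquad
\nu[\varphi]=\frac1n\sum_{i=1}^n\EE[\varphi(\xi_i)|A].
\]
Both have finite second moments, and
\[
\mu[u]=0,\qquad\nu[u]=\frac{\EE[S_n|A]}n,\qquad\nu[g]+\mu[h]=\frac{\EE[B_n|A]}n.
\]
For bounded measurable $\varphi$, the variable $Z=\prod_{i=1}^n\big(e^{\varphi(\xi_i)}/\mu_i[e^\varphi]\big)$ has mean one, so $\EE[Z|A]\leq1/\PP(A)$. Two applications of Jensen's inequality give
\[
\ln\frac1{\PP(A)}\geq\EE[\ln Z|A]=n\nu[\varphi]-\sum_{i=1}^n\EE\big[\ln\mu_i[e^\varphi]\,\big|\,A\big]\geq n\big(\nu[\varphi]-\ln\mu[e^\varphi]\big).
\]
Taking the supremum over $\varphi$ yields $\PP(A)\leq e^{-nD(\nu\|\mu)}$, and (\ref{master}) follows.

For (\ref{ratio}) and (\ref{level}), let $A$ be the event in question, which we may assume has positive probability. Let $\tau$ be the first time at which its two inequalities hold, with $\tau=n$ off $A$. Then (\ref{level}) follows from the monotonicity of $I_y$. In the case of (\ref{ratio}), $\bar v=\EE[B_\tau|A]/n$ satisfies $\bar v\geq z/n$ and $\EE[S_\tau|A]/n\geq x\bar v$. Hence $\PP(A)\leq e^{-nJ(\bar v)}\leq e^{-nJ(z/n)}$.

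Finally, suppose $\PP(W_n)>0$ and take $A=W_n$, $\tau=n$. Then
\[
\PP(W_n)\leq e^{-nJ(\bar v)}\leq\exp\{nL(t)-t\EE[B_n|W_n]\}.
\]
Raising this to the power $p-1$ and using Jensen's inequality, we get
\[
\PP(W_n)^{p-1}\leq\EE\big[\exp\{-(p-1)(tB_n-nL(t))\}\,\big|\,W_n\big].
\]
Multiplication by $\PP(W_n)$ gives (\ref{holder}).\qed

\subsection{Proof of Theorem \ref{eval}(i)}
We first locate the set where $I_y$ is finite. For $v>0$ put
\[
\bar s(v)=\inf_{w\geq y,\,w>0}\Big(w+\frac v{4w}\Big)=
\begin{cases}y+v/(4y),&v<4y^2,\\ \sqrt v,&v\geq4y^2.\end{cases}
\]

\begin{lemma}\label{dom}
$I_y(s,v)=\infty$ if $s>\bar s(v)$. On $\{(s,v):v>0,\ s<\bar s(v)\}$ the function $I_y$ is finite and continuous.
\end{lemma}

\begin{proof}
For $w\geq y$, $w>0$, we have $u\leq w+g(u)/(4w)$ for all $u$. Integration against $\nu$ proves the first assertion.

Let $s<\bar s(v)$. There is a finitely supported law $\nu$ on $(0,\infty)$ with $\nu[u]\geq s$ and $\nu[g]<v$. Indeed, if $v<4y^2$, take $(1-q)\delta_y+q\delta_{2y}$ with $q$ slightly below $v/(4y^2)$; otherwise take $\delta_a$ with $a$ slightly below $\sqrt v$. Put $\mu=\epsilon\nu+(1-\epsilon)\delta_{-b}$, where $b=\epsilon\nu[u]/(1-\epsilon)$. For small $\epsilon>0$ the pair is admissible, and $D(\nu\|\mu)\leq\ln(1/\epsilon)$. A finite convex function on an open convex set is continuous.
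\end{proof}

The function $\bar s(v)/v$ is strictly decreasing and equals $x$ at $v_*$. This proves the assertion about $J$.

Now let $(\mu,\nu)$ be admissible with $D(\nu\|\mu)<\infty$. Write $\mu_E,\nu_E$ for the conditional laws on an interval $E$. We will replace them by laws $\mu',\nu'$, keeping their weights $\mu(E),\nu(E)$. The contribution of $E$ to $D(\nu\|\mu)$ is
\[
\nu(E)\ln\frac{\nu(E)}{\mu(E)}+\nu(E)D(\nu_E\|\mu_E).
\]
By the log-sum inequality, the replacement does not increase $D(\nu\|\mu)$ if $\nu(E)=0$ or $D(\nu'\|\mu')\leq D(\nu_E\|\mu_E)$. This remains true when $\mu',\nu'$ charge points outside $E$. Put $m=\mu_E[u]$ and $m'=\nu_E[u]$.

\emph{Step 1: $E=(y,\infty)$.} If $\nu(E)=0$, move the $\mu$-mass of $E$ to $0$. If $\nu(E)>0$ and $m'\leq m$, take $\mu'=\nu'=\delta_{m'}$. Both operations preserve (\ref{adm}).

If $m'>m$, put $a=\nu_E[u^2]/m'\geq m'>y$, and let $\mu',\nu'$ be the laws on $\{0,a\}$ with means $m,m'$. The four integrals in (\ref{adm}) are unchanged. Let $\ell$ be the affine function which agrees with $d\nu'/d\mu'$ at $0$ and $a$. It is increasing, positive on $(0,\infty)$, and $\mu_E[\ell]=\mu'[\ell]=1$. We claim that
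\[
D(\nu_E\|\mu_E)\geq\nu_E[\ln\ell]\geq\nu'[\ln\ell]=D(\nu'\|\mu').
\]
The first inequality is (\ref{DV}). The second is trivial if $a=m'$, since then $\nu_E=\nu'=\delta_a$. Otherwise $\ell(0)>0$ and $\ln\ell$ has positive third derivative on $[0,\infty)$. There it lies above the quadratic which meets it at $0$ and is tangent to it at $a$. As $\nu_E$ and $\nu'$ have the same first two moments, the claim follows.

\emph{Step 2: $E=(-\infty,y]$}, for the pair obtained in Step 1. Here $\mu(E)>0$. If $\nu(E)=0$ or $m'\leq m$, take $\mu'=\nu'=\delta_m$, which preserves (\ref{adm}).

Otherwise $m<m'\leq y$, and $\mu_E$ is nondegenerate because $\nu_E\ll\mu_E$. Let $\mu'$ be the two-point law with upper atom $y$ and with the mean and variance of $\mu_E$. Let $\nu'$ be the law on the same two points with mean $m'$. Again the integrals in (\ref{adm}) are unchanged. Bennett's lemma (\cite{Ben62}; see also \cite[Lemma 3.1]{FGL12}) states that, among laws on $(-\infty,y]$ with given mean and variance, this two-point law maximizes the integral of $e^{tu}$ for every $t\geq0$. So, by (\ref{DV}),
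\[
D(\nu_E\|\mu_E)\geq\sup_{t\geq0}\big(tm'-\ln\mu'[e^{tu}]\big)=D(\nu'\|\mu').
\]

The resulting pair is carried by a set $\{u_0,y,a\}$ with $u_0\leq y<a$. Since $\nu[u]\geq s>0$ and $\nu\ll\mu$, the law $\mu$ charges a positive point. As $\mu[u]\leq0$, it also charges $u_0$, and $u_0<0$. Move this atom of both laws towards $0$ until $\mu[u]=0$. This preserves (\ref{adm}) and the relative entropy.\qed

\subsection{Proof of Theorem \ref{eval}(ii)}
Lower bounds for $I_y$ come from the following observation.

\begin{lemma}\label{dual}
Let $\alpha,\gamma\in\mathbb{R}$ and $\beta,\zeta,\kappa\geq0$ satisfy
\[
\exp\{\gamma+\zeta u-\kappa g(u)\}\leq\alpha+\beta u+\kappa h(u),\qquad u\in\mathbb{R}.
\]
Then $I_y(s,v)\geq\gamma+\zeta s-\kappa v+1-\alpha$.
\end{lemma}

\begin{proof}
Let $(\mu,\nu)$ be admissible and $\varphi=\gamma+\zeta u-\kappa g$. By (\ref{DV}),
\[
D(\nu\|\mu)\geq\nu[\varphi]+1-\mu[e^\varphi]\geq\gamma+\zeta s-\kappa\nu[g]+1-\alpha-\kappa\mu[h].\qedhere
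\]
\end{proof}

Let $c(w)=(e^w-1-w)/w^2=\int_0^1(1-r)e^{rw}\,dr$. This function is increasing, and
\begin{equation}\label{c}
c(w)\geq\frac12+\frac w6,\qquad c(-w)\leq\frac12-\frac{w}{2(3+w)}\qquad(w\geq0).
\end{equation}
The second inequality is equivalent to $w^2-4w+6-2(3+w)e^{-w}\geq0$. This holds because the left-hand side vanishes at $0$ together with its derivative, and its second derivative is $2-2(1+w)e^{-w}\geq0$.

\begin{lemma}\label{point}
Let $\eta\geq0$, $0\leq d\leq1/6$ and $\omega=c(\eta)-d$. For all real $w$,
\[
\exp\{w-\omega w^21_{\{w>\eta\}}\}\leq1+\tfrac32\eta d^2+12d^3+(1+d\eta)w+\omega w^21_{\{w\leq\eta\}}.
\]
\end{lemma}

\begin{proof}
If $0\leq w\leq\eta$, then $e^w-1-w-\omega w^2\leq dw^2\leq d\eta w$.

If $w=-b<0$, then (\ref{c}) gives
\[
e^w-1-(1+d\eta)w-\omega w^2\leq b^2\Big(d-\frac b{2(3+b)}\Big)+\eta\Big(db-\frac{b^2}6\Big).
\]
The last term is at most $\frac32\eta d^2$. The first term on the right is nonpositive for $b\geq3/2$, and at most $db^2-b^3/9\leq12d^3$ for $b\leq3/2$.

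If $w>\eta$, we use $\omega\geq\frac12-d$ and
\begin{equation}\label{log}
\ln(1+w)-w+\frac{w^2}2=\int_0^w\frac{r^2\,dr}{1+r}\geq\frac{w^3}{3(1+w)}.
\end{equation}
They give $e^{w-\omega w^2}\leq(1+w)e^q$, where $q=dw^2-w^3/(3(1+w))$. For $w\geq1$ we have $q\leq0$. For $w\leq1$ we have $q\leq dw^2-w^3/6\leq16d^3/3\leq2/81$, so
\[
(1+w)(e^q-1)\leq\tfrac{32}3e^{2/81}d^3\leq12d^3.\qedhere
\]
\end{proof}

Apply Lemma \ref{point} with $w=\lambda u$ and $\eta=\lambda y$, and then Lemma \ref{dual} with $\gamma=0$, $\zeta=\lambda$ and $\kappa=\omega\lambda^2$. Since $\lambda x-\lambda^2c(\lambda y)=f(x,y)$, we obtain
\begin{equation}\label{lin}
J(v)\geq f(x,y)v+d\lambda^2v-\tfrac32\eta d^2-12d^3,\qquad v\geq0.
\end{equation}
This is the bound on $L$.

In proving (\ref{gain}) we may assume $v\leq v_*$. Then $V=\lambda^2v\leq1$. For $xy\leq1/2$ this follows from $\lambda\leq x$. For $xy>1/2$ it follows from $\lambda^2\leq x^2/(1+xy)$ and $4x^2y^2\leq(1+xy)(4xy-1)$. Take $d=V/(3\eta+6\sqrt V)$. Then $d\leq\sqrt V/6\leq1/6$, and
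\[
\tfrac32\eta d^2+12d^3\leq d^2\big(\tfrac32\eta+2\sqrt V\big)\leq\tfrac12dV.
\]
By (\ref{lin}), $J(v)-f(x,y)v\geq dV/2=\lambda^3v^2/(6y+12\sqrt v)$.\qed

\subsection{Proof of Theorem \ref{eval}(iii)}
Put $s=xv<y$ and $b=v/y$. Let $\mu,\nu$ be the laws on $\{-b,y\}$ with means $0$ and $s$. This pair is admissible for $(s,v)$, with $\mu[u^2]=v$. The density $d\nu/d\mu$ equals $\ell_0=1-s/y$ at $-b$ and $\ell_1=1+xy$ at $y$, and $D(\nu\|\mu)$ is the right-hand side of (\ref{hoeff}). It remains to prove $I_y(s,v)\geq D(\nu\|\mu)$ under the hypothesis, which reads $\ell_0^2\ell_1\geq1$.

We start from the quadratic majorant used by Bennett and Hoeffding, and show that its linear part controls the large differences. Set
\[
\Delta=\ln\frac{\ell_1}{\ell_0},\qquad\zeta=\frac\Delta{y+b},\qquad\kappa=\ell_0\zeta^2c(\Delta),\qquad\ell(u)=\ell_0e^{\zeta(u+b)},
\]
so that $\ell=d\nu/d\mu$ on $\{-b,y\}$. Define $\alpha,\beta$ by
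\[
Q(u)=\ell_0\big(1+\zeta(u+b)\big)+\kappa(u+b)^2=\alpha+\beta u+\kappa u^2.
\]
As $c$ is increasing, $\ell\leq Q$ on $(-\infty,y]$, with equality at $-b$ and $y$. In particular $\alpha\geq\ell(0)$ and $\alpha+\kappa v=\mu[Q]=1$.

Jensen's inequality for the density $2(1-r)$ on $[0,1]$ gives $2c(\Delta)\geq e^{\Delta/3}$. Hence
\[
\kappa\geq\tfrac12\zeta^2(\ell_0^2\ell_1)^{1/3}\geq\tfrac12\zeta^2.
\]
By convexity, $\ell(0)\leq\mu[\ell]=1$, so $\ell(0)-\ell_0=\ell(0)(1-e^{-\zeta b})\leq\zeta b$. Therefore
\[
\beta=\zeta\ell_0+2\kappa b\geq\zeta(\ell_0+\zeta b)\geq\zeta\ell(0).
\]
For $u>y$, these estimates and (\ref{log}) give
\[
\ell(u)e^{-\kappa u^2}\leq\ell(0)e^{\zeta u-\zeta^2u^2/2}\leq\ell(0)(1+\zeta u)\leq\alpha+\beta u.
\]
Thus Lemma \ref{dual} applies with $\gamma=\ln\ell(0)$. It yields
\[
I_y(s,v)\geq\ln\ell(0)+\zeta s=\nu[\ln\ell]=D(\nu\|\mu),
\]
as required.\qed

\subsection{Proof of Theorem \ref{eval}(iv)}
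For $0<\rho\leq1$, define $\Psi(\ell)=(\ell-\rho)^2/\ell$ if $\ell\geq\rho$, and $\Psi(\ell)=(\rho-\ell)^2$ if $0\leq\ell\leq\rho$.

\begin{lemma}\label{psi}
For all $\ell\geq0$, with $0\ln0=0$,
\[
\Psi(\ell)\leq2\rho^2\ell\ln(\rho\ell)+(1-\rho^2)\ell+(\rho^2+\rho^4)(1-\ell).
\]
\end{lemma}

\begin{proof}
Let $R(\ell)$ be the right-hand side minus the left-hand side. For $\ell\geq\rho$ put $w=1/(\rho\ell)\leq\rho^{-2}$. Then
\[
\frac{R(\ell)}{\rho^2\ell}=2(w-1-\ln w)-\rho^2(w-1)^2+\rho(1-\rho)^2w.
\]
This is nonnegative, because
\[
2(w-1-\ln w)=2\int_1^w\frac{r-1}r\,dr\geq\frac{(w-1)^2}{\max(1,w)}\geq\rho^2(w-1)^2.
\]
Next let $\chi(a)=1-a^2+2a\ln a$. Since $\chi(1)=0$ and $\chi'\leq0$, we have $\chi\geq0$ on $[0,1]$. For $\ell\leq\rho$,
\[
R(\ell)=\rho^4\chi(\ell/\rho^2)+\ell\big(\chi(\rho^2)+2\rho(1-\rho+\rho\ln\rho)\big).
\]
So $R\geq0$ on $[0,\rho^2]$. On $[\rho^2,\rho]$ the function $R$ is concave, as $R''(\ell)=2\rho^2/\ell-2$, and it is nonnegative at both endpoints.
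\end{proof}

Let $y=0$ and let $(\mu,\nu)$ be admissible with finite relative entropy. Put $\ell=d\nu/d\mu$ and $\rho=e^{-D(\nu\|\mu)}$. Then $\mu[\ell\ln(\rho\ell)]=0$, and Lemma \ref{psi} gives $\mu[\Psi(\ell)]\leq1-\rho^2$.

We now apply the Cauchy--Schwarz inequality to positive and negative parts. This is the device of the transportation argument of Samson \cite{Sa00}, which corresponds to $\rho=1$. Since $\mu[u]\leq0$,
\begin{align*}
s\leq\mu[u(\ell-\rho)]&\leq\mu\big[u_+(\ell-\rho)_++u_-(\rho-\ell)_+\big]\\
&\leq\big(\nu[u_+^2]+\mu[u_-^2]\big)^{1/2}\mu[\Psi(\ell)]^{1/2}\leq\sqrt{v(1-\rho^2)}.
\end{align*}
Thus $e^{-2D(\nu\|\mu)}\leq1-s^2/v$, which proves (iv).\qed

\subsection{Proof of Theorem \ref{opt}}
The upper bound in (i) is (\ref{ratio}). For (ii), let $t$ be a subgradient of $J$ at $v$. Then $t>0$, because $J(v)>J(0)$, and $L(t)=tv-J(v)$. With $p=1+a/t$, inequality (\ref{holder}) gives
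\[
\frac1n\ln\PP(W_n)\leq\frac{a(tv-J(v))-t(J(v)+av)}{a+t}=-J(v).
\]

For the lower bounds fix $\epsilon>0$. By Lemma \ref{dom}, there are $v'>v$ and $s'>xv'$ with $I_y(s',v')<J(v)+\epsilon$. The function $I_y(s',\cdot)$ is convex and nonincreasing, and it is positive by (\ref{gain}). It tends to $0$ at infinity, as is seen from the laws on $\{-M,M\}$ with means $0$ and $s'$, for large $M$. It follows that $I_y(s',v')<I_y(s',v)$.

By Theorem \ref{eval}(i), there is a pair $(\mu,\nu)$ on three points, admissible for $(s',v')$, with
\[
\mu[u]=0,\qquad D(\nu\|\mu)<\min\{J(v)+\epsilon,\ I_y(s',v)\}.
\]
This pair cannot be admissible for $(s',v)$. So $v''=\nu[g]+\mu[h]$ satisfies $v<v''\leq v'$ and $\nu[u]>xv''$.

Let the $\xi_i$ be i.i.d.\ with law $\mu$, so that $B_m=\sum_{i\leq m}g(\xi_i)+m\mu[h]$. For $m\in\{n-1,n\}$, let
\[
E_m=\{S_m\geq xB_m,\ B_m\geq nv+1\},
\]
regarded as a subset of $\mathbb{R}^m$. By the law of large numbers, the part of $E_m$ on which $d\nu^{\otimes m}/d\mu^{\otimes m}\leq e^{n(J(v)+\epsilon)}$ has $\nu^{\otimes m}$-measure tending to $1$. Hence, for large $n$,
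\begin{equation}\label{low}
\PP(E_m)\geq\tfrac12e^{-n(J(v)+\epsilon)}.
\end{equation}
Taking $m=n$ proves (i), since $\epsilon$ is arbitrary.

For (ii), keep $\xi_1,\dots,\xi_{n-1}$. Let $\xi_n=0$ on $E_{n-1}$, and let $\xi_n=\pm M$, with an independent fair sign, off $E_{n-1}$. Then $E_{n-1}\subseteq W_n$, and $B_n\geq M^2/2$ off $E_{n-1}$. By (\ref{ratio}), $\PP(E_{n-1})\leq e^{-nJ(v)}$. So, for $M$ large enough,
\[
\EE[e^{-aB_n}]\leq e^{-a}e^{-n(J(v)+av)}+e^{-aM^2/2}\leq e^{-n(J(v)+av)}.
\]
Now (\ref{low}) with $m=n-1$ completes the proof.\qed

\subsection{Proof of Theorem \ref{free}}
We use geometric peeling, as Liptser and Spokoiny \cite{LS00} do, but on a grid anchored at an earlier value of the normalizer. Since $y=0$, the Cauchy--Schwarz inequality gives $S_k-S_j\leq\sqrt{n(B_k-B_j)}$ for $0\leq j\leq k\leq n$.

Suppose that $S_k\geq x\sqrt{B_k}>0$. Let $j$ be the first index with $B_j\geq B_k/(4n^2)$, so that $1\leq j\leq k$ and $B_j>0$. Then
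\[
S_{j-1}\leq\sqrt{nB_{j-1}}\leq\frac{\sqrt{B_k}}{2x},\qquad\xi_j\leq\sqrt{B_j}.
\]
Put $S'=S_k-S_j$ and $B'=B_k-B_j$. Since $x-1/(2x)\geq\sqrt{x^2-1}$,
\[
S'\geq\sqrt{(x^2-1)B_k}-\sqrt{B_j}\geq\max\Big\{\sqrt{(x^2-2)B'},\ \tfrac12\sqrt{B_j}\Big\}.
\]
The last step uses the Cauchy--Schwarz inequality for the first entry and $x\geq2$ for the second. Also $S'^2\leq nB_k\leq4n^3B_j$.

Let $\gamma=(x^2-2)/(x^2-3)$ and $z_{j,l}=\gamma^lB_j/4$. For some integer $l$ with $0\leq l\leq\ln(16n^3)/\ln\gamma$, we have $z_{j,l}\leq S'^2<\gamma z_{j,l}$. Consequently,
\begin{equation}\label{cell}
B_j>0,\qquad S_k-S_j\geq\sqrt{z_{j,l}},\qquad B_k-B_j\leq\frac{z_{j,l}}{x^2-3}.
\end{equation}
As $\ln\gamma\geq1/(x^2-2)$ and $n\geq4$, there are at most $5x^2n\ln n$ pairs $(j,l)$.

Fix such a pair and $\epsilon>0$. The variable $z_{j,l}$ is $\FF_j$-measurable. Hence the variables $z_{j,l}^{-1/2}\xi_i1_{\{i>j,\,B_j>\epsilon\}}$ are square integrable martingale differences. On $\{B_j>\epsilon\}$ their normalizer at time $k\geq j$ is $(B_k-B_j)/z_{j,l}$. Apply (\ref{level}) to them and let $\epsilon\to0$. The probability that (\ref{cell}) holds for some $k\in[j,n]$ is then at most
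\[
\exp\Big\{-nI_0\Big(\frac1n,\frac1{n(x^2-3)}\Big)\Big\}=\exp\Big\{-nI_0\Big(\sqrt{\tfrac{x^2-3}n},1\Big)\Big\},
\]
because $I_0(s,v)=I_0(s/\sqrt v,1)$ by scaling. Summing over $(j,l)$ gives the first inequality, and Theorem \ref{eval}(iv) gives the second.

The upper bound in (\ref{ld}) follows by taking $x=r\sqrt n$ and using Lemma \ref{dom}. The event in (\ref{ld}) contains $\{S_n\geq rB_n,\ B_n\geq n\}$, so the lower bound follows from Theorem \ref{opt}(i) with $x=r$ and $v=1$.\qed

\subsection{Proof of Theorem \ref{reg}}
Let $A$ be the event in question and assume $\PP(A)>0$. Put $w=\EE[\Phi_n|A]/n$. Then $w\geq z/n$, and $w$ is finite because $\Phi_n\leq S_n/x$ on $A$. We have $\EE[S_n|A]/n\geq xw$ and $\EE[B_n|A]/n\leq Kw$. By (\ref{master}),
\[
-\frac1n\ln\PP(A)\geq I_y(xw,Kw)=J_{x/K,y}(Kw)\geq J_{x/K,y}(Kz/n).
\]
The assertion for $y=0$ follows from Theorem \ref{eval}(iv).\qed

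\end{document}
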